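# Wasserstein Stress Tests of Arbitrary Black Boxes: A Central Limit Theorem at Almost Every Target with One Rough Constraint, and a Counterexample with Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Wasserstein stress test projects a dataset onto moment constraints and reports the average output of a model on the projected points. We ask when this number is statistically valid for a model that is only bounded and measurable. Suppose that the data have a mildly regular density on a compact set, and that all constraint functions but one are differences of convex functions. The remaining function, whose mean is pushed upward, need only be bounded and upper semicontinuous. We prove that the projection is then locally Lipschitz in total variation as a function of its multiplier. At almost every target, the reported average has mean squared error $O(1/n)$ uniformly over all models bounded by one. For each model it is asymptotically normal at almost every target, without sample splitting. With two rough constraints, even of class $C^{1,\alpha}$ for every $\alpha<1$, the true response can equal 1 while the reported one equals 0 almost surely for every sample size.

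## 1 Introduction

An auditor often needs to know how a trained model would behave on a population that differs from the observed one in a prescribed way. Monteiro and Loubes (2026) build such a population by projecting the sample, in Wasserstein distance, onto a set of moment constraints. They then plot the average prediction against the target of the constraints. Their statistical guarantee is weak convergence of the projected sample.

Weak convergence controls averages of continuous functions, whereas the audited models are trees, ensembles and thresholded networks. Their discontinuities cannot be dismissed as a null set, because a projection may be singular and may put mass exactly on a decision boundary. It is therefore unclear whether the plotted value estimates anything when the model is a true black box.

Uniform laws of large numbers cannot settle this, even for a shift of the mean. If a classifier accepts a dense open set of tiny volume, then any finite sample can be moved entirely into that set by an arbitrarily small translation. One has to show that the particular perturbation selected by the data does not behave in this way.

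**Contributions.** Call a constraint function *rough* if it is not a difference of convex Lipschitz functions.

1. We prove a sharp total variation inequality for the law of the proximal point of an arbitrary lower semicontinuous potential, when a convex function is added to it (Theorem 2).
2. For a mildly regular density and at most one rough constraint, we show that the plug-in stress test converges at the parametric rate and is asymptotically normal, for every bounded Borel model and almost every target (Theorem 5). The rough function must be bounded, upper semicontinuous and stressed upward. It may itself be a black-box classifier.
3. We show that the number one cannot be raised. For an arbitrarily small $C^{1,\alpha}$ perturbation of a two-mean stress test, a single projected point reveals the exact direction of the stress, and consistency fails (Theorem 6).

## 2 Related work

**Explainability via distributional perturbations.** Bachoc et al. (2023) use entropic projections, which only reweight the observations, and prove a rate in Wasserstein distance. Il Idrissi et al. (2024) perturb marginals under quantile constraints. Lafargue et al. (2025) use Wasserstein projections with model-dependent constraints to fake fairness.

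**Limit theorems for Wasserstein projections.** The closest limit theorems concern the projection *distance*. For moment constraints they are stated when the population satisfies the constraints, or nearly so. They cover smooth functions (Blanchet, Kang and Murthy, 2019; Lin et al., 2024) and classifiers under conditions near the decision boundary (Si et al., 2021). Ruan (2026) treats the convex order. We study the projected *measure* at a fixed stress and test it against arbitrary Borel functions. Chen, Syrgkanis and Austern (2022) avoid sample splitting through leave-one-out stability of an estimated function. We also leave points out, but an arbitrary Borel model has no such stability rate, so we compare laws instead of function values.

**Stability of transport and of perturbed minimizers.** Quantitative stability theory for transport bounds potentials and maps in $L^p$ (Delalande and Mérigot, 2023; Letrouit and Manole, 2026). Suggala and Netrapalli (2020) give an $L^1$ bound for randomly tilted nonconvex minimizers. Such bounds do not control total variation.

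Our proof of Theorem 2 moves the cell on which a given point is optimal. This device underlies the superadditivity of Monge–Ampère measures (Rauch and Taylor, 1977) and is related to the Jacobian inequality of McCann (1997). Neel et al. (2020) use it for private nonconvex optimization on a discrete domain, with noise inversely proportional to the separation of the domain. Our estimate does not depend on any separation. The covering argument in Proposition 1 goes back to Zajíček (1979), and Lemma 10 is in the spirit of Carlier, Delalande and Mérigot (2025).

## 3 Methodology

Let $\Omega\subset\mathbb R^d$ be compact with diameter $D$. Let $Q$ be a probability measure with a density $q$ that vanishes outside $\Omega$, and let $Z_1,Z_2,\dots$ be i.i.d. with law $Q$. Given $\Phi:\Omega\to\mathbb R^k$ and a target $t\in\mathbb R^k$, the stressed population solves
$$\min\{\mathcal W_2^2(P,Q):\ P\in\mathcal P(\Omega),\ P\Phi=t\}.\tag{P}$$
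Put $q_r^-(y)=\inf_{|z|\le r}q(y+z)$ and $q_r^+(y)=\sup_{|z|\le r}q(y+z)$. We use two assumptions.

**(A1)** There is $J<\infty$ such that $\int(q_r^+-q_r^-)\le Jr$ for $0<r\le1$.

**(A2)** $\Phi=(g,\Psi)$, where $g:\Omega\to\mathbb R$ is bounded and upper semicontinuous, and each of the $k-1\ge0$ components of $\Psi$ is the restriction of a difference of convex Lipschitz functions on $\mathbb R^d$.

Assumption (A1) holds, for example, for finite mixtures of Lipschitz densities on convex bodies. The density need not be bounded below, and its support need not be connected. The components of $\Psi$ may be $C^2$ functions or ReLU networks. The function $g$ may be the indicator of any closed set.

Let $\Lambda=\{\lambda\in\mathbb R^k:\lambda_1>0\}$. For $\lambda\in\Lambda$, and for all $\lambda\in\mathbb R^k$ when $g$ is continuous, fix a Borel selection
$$T_\lambda(y)\in\operatorname*{argmin}_{x\in\Omega}\Big\{\tfrac12|x-y|^2-\lambda\cdot\Phi(x)\Big\},\tag{1}$$
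and put $P_\lambda=(T_\lambda)_\#Q$ and $m(\lambda)=P_\lambda\Phi$. The set $\mathcal T=m(\Lambda)$ consists of the targets that stress $g$ upward. For all $\lambda\in\mathbb R^k$, define
$$u(y,\lambda)=\sup_{x\in\Omega}\Big\{\lambda\cdot\Phi(x)-\tfrac12|x-y|^2\Big\},\qquad F(\lambda)=\int u(y,\lambda)\,dQ(y).$$

A *model* is a bounded Borel function $f$ on $\Omega$. Its *response* at $t=m(\lambda)$ is $\theta(f,t)=P_\lambda f$. The auditor solves the empirical dual problem and reports the average prediction on the moved points:
$$\hat\lambda\in\operatorname*{argmin}_{\lambda\in\mathbb R^k}\Big\{\sum_{i=1}^nu(Z_i,\lambda)-n\lambda\cdot t\Big\},\qquad \hat\theta_n(f,t)=\frac1n\sum_{i=1}^nf(T_{\hat\lambda}(Z_i)).\tag{2}$$
We set $\hat\theta_n=0$ if $\hat\lambda$ or $T_{\hat\lambda}$ is undefined.

**Notation.** We write $Ph=\int h\,dP$, $\mathrm{TV}(P,P')=\sup_A|P(A)-P'(A)|$ and $M=\sup_\Omega|\Phi|$. Densities are identified with measures. The empirical measure is $Q_n$, and $\mathbb G_n=\sqrt n(Q_n-Q)$. A point $y$ is *tied* at $\lambda$ if (1) has several minimizers.

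## 4 Theoretical analysis

Proofs are in Appendix A. The standard results they use are stated in Appendix B.

### 4.1 Projection theorem

**Proposition 1.** *Assume (A2).*

*(a) For $\lambda\in\Lambda$, we have $\nabla F(\lambda)=m(\lambda)$, and $P_\lambda$ is the unique solution of (P) at $t=m(\lambda)$.*

*(b) Almost surely, for every $\lambda\in\Lambda$, at most $k$ sample points are tied at $\lambda$. If $\hat\lambda\in\Lambda$, then (P) with $Q_n$ in place of $Q$ has a solution, and every solution is within $k/n$ of $(T_{\hat\lambda})_\#Q_n$ in total variation.*

*(c) If $g$ is continuous, almost every $t\in\operatorname{conv}\Phi(\Omega)$ equals $m(\lambda)$ for some $\lambda$ with $\lambda_1\ne0$.*

Part (a) is the characterization used by Monteiro and Loubes. Part (b) shows that (2) is the empirical projection up to $k$ points, whose mass may have to be split; compare Gao and Kleywegt (2023). By (c), for continuous $g$, our results applied to $g$ and to $-g$ cover almost every feasible target.

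### 4.2 Stability in total variation

Let $V:\Omega\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and not identically $+\infty$. Let $T_V(y)$ minimize $\frac12|x-y|^2+V(x)$ over $\Omega$, and put $P_V=(T_V)_\#Q$.

**Theorem 2.** *Let $W$ be convex and $L$-Lipschitz on $\mathbb R^d$. Let $0<s\le1$ and $r=(1-s)D+L$. Then, as measures,*
$$P_{sV+W}\ \ge\ s^d\,(T_V)_\#q_r^-\qquad\text{and, if $q$ is bounded,}\qquad P_V\ \le\ s^{-d}\,(T_{sV+W})_\#q_r^+.\tag{3}$$
*In particular,*
$$\mathrm{TV}(P_V,P_{V+W})\le1-\int q_L^-.\tag{4}$$
*If $q$ is a nonincreasing function of $|y|$ with support in the interior of $\Omega$, then the supremum of the left side of (4) over $V$ and $W$ equals the right side.*

Under (A1), the right side of (4) is at most $JL$ for $L\le1$. It does not depend on $V$, although $P_V$ may be atomic or supported on a fractal. The factor $s$ allows the coefficient of one rough function to vary.

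**Corollary 3** (Brackets). *Assume (A1) and (A2), and let $K\subset\Lambda$ be compact. There are $C,\eta_0>0$ such that, for every $\lambda\in K$ and $0\le\eta\le\eta_0$, some nonnegative measures $\mu^\pm$ satisfy*
$$\mu^-\le P_{\lambda'}\le\mu^+\quad\text{for all }|\lambda'-\lambda|\le\eta,\qquad(\mu^+-\mu^-)(\Omega)\le C\eta.$$
*Thus $\lambda\mapsto P_\lambda$ is locally Lipschitz in total variation on $\Lambda$. The same constants work if the minimization in (1) is restricted to any nonempty closed subset of $\Omega$.*

**Remark 4.** In dimension one, differences of convex functions are exactly the right class. Let $Q$ be uniform on $\Omega=[0,1]$ and let $W$ be continuous. A bound $\mathrm{TV}(P_V,P_{V+\varepsilon W})\le C\varepsilon$ holds for all $V$ and all $\varepsilon>0$ if and only if $W$ is a difference of convex Lipschitz functions.

### 4.3 Consistency and asymptotic normality

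**Theorem 5.** *Assume (A1) and (A2). For Lebesgue-almost every $t\in\mathcal T$, there is $\lambda^*\in\Lambda$ such that $m(\lambda^*)=t$, the derivative $H=Dm(\lambda^*)$ exists and is positive definite, and the following statements hold.*

*(a) There is $C=C(\Omega,Q,\Phi,t)$ such that, for every $n$,*
$$\sup_{f\text{ Borel},\ |f|\le1}\ \mathbb E\big(\hat\theta_n(f,t)-\theta(f,t)\big)^2\le\frac Cn.$$

*(b) Let $f$ be a model such that $\lambda\mapsto P_\lambda f$ is differentiable at $\lambda^*$, and put $\beta=H^{-1}\nabla_\lambda P_\lambda f|_{\lambda^*}$. Then*
$$\sqrt n\big(\hat\theta_n(f,t)-\theta(f,t)\big)=\mathbb G_n\big[(f-\beta\cdot\Phi)\circ T_{\lambda^*}\big]+o_{\mathbb P}(1)\ \rightsquigarrow\ \mathcal N\big(0,\operatorname{Var}_{P_{\lambda^*}}(f-\beta\cdot\Phi)\big).$$

*For every model $f$, the differentiability required in (b) holds at almost every $t\in\mathcal T$.*

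The proof has two main steps. First, although $\Phi$ may be discontinuous, all but two observations confine the multiplier to a set whose expected diameter is $O(1/n)$, outside an exponentially unlikely event. Second, the joint law of the two remaining projected points lies between two product measures supplied by Corollary 3. This bounds covariances without any continuity of $f$.

### 4.4 Two rough constraints

Let $\Omega=[-3,3]^3$ and let $Q$ be uniform on $[-\frac12,\frac12]^3$, so that (A1) holds. Identify $\mathbb R^2$ with $\mathbb C$. For $0<\varepsilon\le\frac13$, define
$$\Phi(x)=(x_1,x_2)+w(x_3),\qquad w(s)=\varepsilon\sum_{j\ge1}c_je^{\mathrm i\omega_js},\qquad\omega_j=2^{j^2},\quad c_j=\frac{j!}{\omega_j^2}.$$
Then $|w|\le\frac18$. For every $\alpha<1$ we have $\sum_jc_j\omega_j^{1+\alpha}<\infty$, so $w$ has $C^{1,\alpha}$ norm $O(\varepsilon)$. Put $\zeta(x)=\lim_je^{\mathrm i\omega_jx_3}$ when the limit exists, and $\zeta(x)=0$ otherwise.

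**Theorem 6.** *In this setting the following statements hold.*

*(a) The function $\zeta$ vanishes almost everywhere, but $\zeta(T_\lambda(y))=\lambda/|\lambda|$ for all $y\in\operatorname{supp}Q$ and all $0<|\lambda|\le2$. In particular, such multipliers give mutually singular projections whenever their directions differ.*

*(b) For almost every $t$ with $|t|<1$, there is a Borel classifier $f:\Omega\to\{0,1\}$ such that*
$$\theta(f,t)=1\qquad\text{and}\qquad\hat\theta_n(f,t)=0\ \text{ almost surely, for every }n.$$
*For this $f$ and $t$ and every $n$, any estimator of the response has worst-case mean absolute error at least $\frac12$ over arbitrarily small translates of $Q$.*

## 5 Explaining models with error bars

All the explicit constraint functions of Monteiro and Loubes (means, brightness, second moments and cross products) are polynomials. Under (A1), Theorem 5 therefore applies to their proportion of predicted ones, for every classifier and almost every feasible target.

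The expansion in Theorem 5(b) is linear, so finitely many models and targets have a joint Gaussian limit. When the limiting variance is positive, subsampling with size $b_n\to\infty$, $b_n/n\to0$, gives asymptotically valid confidence intervals (Politis and Romano, 1994). This requires no estimate of $\beta$.

**Example 7** (Manipulated acceptance rates). Let $g$ be a binary classifier with a closed acceptance region, and let $\Psi$ collect feature moments. Then (P) finds the cheapest way to raise the acceptance rate while holding those moments at prescribed values. Under (A1), Theorem 5 applies to the effect of this manipulation on any other model. No margin condition or regularity of the decision boundary is needed.

Monteiro and Loubes also suggest summarizing a response curve by its total variation. With one constraint, this quantity has an explicit bound that depends neither on the model nor on the constraint.

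**Corollary 8.** *Let $k=1$, let $g$ be bounded and upper semicontinuous, and let $Q$ be uniform on a convex body $\Omega$. For every Borel $f:\Omega\to[0,1]$, the total variation of $\lambda\mapsto P_\lambda f$ on $[a,b]\subset(0,\infty)$ is at most $d\log(b/a)$.*

No such regularity holds in the setting of Theorem 6. Redefine any model as $\varphi\circ\zeta$ on the null set $\{\zeta\ne0\}$, where $\varphi$ is a bounded Borel function on the circle. Its predictions on real data are almost surely unchanged, but its response at every multiplier $0<|\lambda|\le2$ becomes $\varphi(\lambda/|\lambda|)$.

## 6 Conclusion

**Discussion.** An auditor cannot control the regularity of the audited model, but does choose the constraints. Under (A1), choosing them as in (A2) makes the stress test statistically valid for every black box at almost every target in $\mathcal T$. Continuity of the constraints, or even $C^{1,\alpha}$ regularity, is not enough.

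**Limitations.** We assume a density, which excludes categorical features and data on lower-dimensional manifolds. We assume that (1) is solved exactly. The rate in Theorem 5 does not depend on the dimension, but the constant depends on the whole instance, including the target. The classifiers in Theorem 6 are Borel functions, and we do not claim that finite networks can represent them.

**Future work.** Natural next questions are to characterize the admissible constraint functions for $d\ge2$, as Remark 4 does for $d=1$, and to treat several classifier-valued constraints at once.

## Appendix A. Proofs and additional results

### A.1 Proof of Proposition 1

Let $\Gamma$ be the closure of the graph of $\Phi$, which is compact. The function
$$v(y,\lambda)=u(y,\lambda)+\tfrac12|y|^2=\max_{(x,z)\in\Gamma}\big\{x\cdot y+\lambda\cdot z-\tfrac12|x|^2\big\}$$
is jointly convex. Every $(x,z)\in\Gamma$ has $z_1\le g(x)$ and $(z_2,\dots,z_k)=\Psi(x)$. Hence, for $\lambda\in\Lambda$, the maximizers are exactly the pairs $(x,\Phi(x))$ with $x$ a minimizer in (1). These pairs are subgradients of $v$, and
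$$\partial_\lambda u(y,\lambda)=\operatorname{conv}\{\Phi(x):x\text{ is a minimizer in (1)}\}.\tag{5}$$

*Ties.* For $j\le d$ and rationals $a<b$, let $\Sigma_{j,a,b}$ be the set of $(y,\lambda)\in\mathbb R^d\times\Lambda$ that have a minimizer with $x_j\le a$ and another with $x_j\ge b$. Take $(y,\lambda)$ and $(y',\lambda')$ in this set with $y_j\ge y_j'$. Choose a minimizer of the first kind at the first point and one of the second kind at the second. Monotonicity of $\partial v$ gives
$$(b-a)|y_j-y_j'|\le D|y_{-j}-y'_{-j}|+2M|\lambda-\lambda'|.$$
So $y_j$ is a Lipschitz function of $(y_{-j},\lambda)$ on $\Sigma_{j,a,b}$.

In particular, for fixed $\lambda$ the tied points form a null set. Moreover, the $(k+1)$-tuples of points tied at a common $\lambda$ lie in countably many Lipschitz images of subsets of $\mathbb R^{k+(k+1)(d-1)}=\mathbb R^{(k+1)d-1}$. They form a null subset of $\mathbb R^{(k+1)d}$, which proves the first claim of (b). Integrating (5) gives $\nabla F=m$ on $\Lambda$.

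*Optimality.* If $\pi$ couples a feasible $P$ with $Q$, then $\int\frac12|x-y|^2d\pi\ge\lambda\cdot t-F(\lambda)$. Equality holds exactly when $\pi$ is concentrated on minimizers in (1). This proves (a).

For $Q_n$, optimality of $\hat\lambda$ and (5) provide a feasible coupling concentrated on minimizers. Hence every optimal coupling is so concentrated, and it agrees with $T_{\hat\lambda}$ at the untied points. This proves (b).

*Part (c).* For continuous $g$, the arguments above apply to every $\lambda\in\mathbb R^k$. If $t$ is interior to $\operatorname{conv}\Phi(\Omega)$, then $F(\lambda)-\lambda\cdot t$ is coercive, so $t\in m(\mathbb R^k)$.

Suppose that $\lambda_1=\lambda_1'=0$ and that $m(\lambda)-m(\lambda')$ is parallel to $e_1$. Then $(m(\lambda)-m(\lambda'))\cdot(\lambda-\lambda')=0$, which forces $m(\lambda)=m(\lambda')$ because $F$ is convex and differentiable. Thus the $\sigma$-compact set $m(\{\lambda_1=0\})$ meets each line parallel to $e_1$ at most once, and is null. ∎

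### A.2 Proofs of Theorem 2 and Corollary 8

Minimizers are subgradients of the convex function $y\mapsto\max_x\{x\cdot y-\frac12|x|^2-V(x)\}$, so $T_V(y)$ is unique for almost every $y$. Put $V'=sV+W$.

*Finite domain.* Suppose that $\{V<\infty\}$ is finite. For $x$ in this set, let $K(x)$ and $K'(x)$ be the sets of $y$ at which $x$ is a minimizer for $V$ and for $V'$, respectively. Choose $p\in\partial W(x)$ and define
$$A_x(y)=sy+(1-s)x+p.$$
We claim that $A_x(K(x))\subset K'(x)$. Let $y\in K(x)$, $y'=A_x(y)$, and $x'=x+\delta$ with $V(x')<\infty$. Then
$$\begin{aligned}&\tfrac12|x'-y'|^2+V'(x')-\tfrac12|x-y'|^2-V'(x)\\&\quad=s\Big[\tfrac12|x'-y|^2+V(x')-\tfrac12|x-y|^2-V(x)\Big]+\big[W(x')-W(x)-p\cdot\delta\big]+\tfrac{1-s}2|\delta|^2.\end{aligned}$$
All three terms are nonnegative, which proves the claim.

The map $A_x$ has Jacobian $s^d$, and $|A_x(y)-y|\le r$ for $y\in\Omega$. Since $q$ and $q_r^-$ vanish outside $\Omega$,
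$$\int_{K'(x)}q\ge s^d\int_{K(x)\cap\Omega}q\circ A_x\ge s^d\int_{K(x)}q_r^-,\qquad\int_{K'(x)}q_r^+\ge s^d\int_{K(x)\cap\Omega}q_r^+\circ A_x\ge s^d\int_{K(x)}q.$$
This is (3) at the atom $x$.

*General case.* Choose points $x_i$ such that the pairs $(x_i,V(x_i))$ are dense in the graph of $V$ over $\{V<\infty\}$. Let $V_N$ equal $V$ on $\{x_1,\dots,x_N\}$ and $+\infty$ elsewhere. For each $y$, the minimum values for $V_N$ and $sV_N+W$ converge to those for $V$ and $V'$. By lower semicontinuity, limit points of minimizers are minimizers. Hence $T_{V_N}\to T_V$ and $T_{sV_N+W}\to T_{V'}$ almost everywhere. Testing against nonnegative continuous functions and using dominated convergence gives (3).

For $s=1$, both $P_V$ and $P_{V+W}$ dominate $(T_V)_\#q_L^-$, which gives (4).

*Sharpness.* Write $q(y)=\varphi(|y|)$, so that $q_L^-(y)=\varphi(|y|+L)$, and assume $L>0$. Let $\chi$ be the piecewise linear interpolant of $a\mapsto a^2/2$ at the nodes $\delta(\mathbb Z+\frac12)$. Take
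$$V(x)=\sum_j\chi(x_j)-\tfrac12|x|^2,\qquad W(x)=L|x|.$$
Let $A$ be the set of points of $\delta(\mathbb Z+\frac12)^d$ in the interior of $\Omega$. For $x\in A$, the first-order condition for a convex function gives
$$K(x)=x+[-\tfrac\delta2,\tfrac\delta2]^d,\qquad K'(x)=K(x)+Lx/|x|.$$
Thus $P_V(A)=1$ for small $\delta$, whereas
$$P_{V+W}(A)\le\int\varphi(|y|+L-\delta\sqrt d)\,dy\longrightarrow\int q_L^-\qquad(\delta\to0).$$

*Corollary 8.* If $Q$ is uniform on a convex $\Omega$ and $W=0$, then $A_x$ maps $\Omega$ into itself. The same proof gives $P_{sV}\ge s^dP_V$. Hence $\mathrm{TV}(P_\lambda,P_{s\lambda})\le1-s^d\le d\log(1/s)$. Sum this bound over a partition of $[a,b]$. ∎

### A.3 Proofs of Corollary 3 and Remark 4

Assumption (A1) implies that $q$ is bounded. Write $\Psi_j=\phi_j-\psi_j$ with $\phi_j,\psi_j$ convex and Lipschitz, and put $G=\sum_j(\phi_j+\psi_j)$. For some $L_0$, the function $G+z\cdot\Psi$ is convex and $L_0$-Lipschitz whenever $|z|\le1$.

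Write $\lambda=(a,b)$ with $a>0$. Let $\eta\le a/4$ and $\kappa=2+4|b|/a$, and set
$$V^-=-(a+\eta)g-b\cdot\Psi-\kappa\eta G,\qquad V^+=-(a-\eta)g-b\cdot\Psi+\kappa\eta G.$$
For $\lambda'=(a',b')$ within $\eta$ of $\lambda$, put $s=a'/(a+\eta)$ and $s'=(a-\eta)/a'$. Both lie in $[s_0,1]$, where $s_0=1-2\eta/a\ge\frac12$. We have
$$-\lambda'\cdot\Phi=sV^-+\big[s\kappa\eta G-(b'-sb)\cdot\Psi\big],\qquad V^+=s'(-\lambda'\cdot\Phi)+\big[\kappa\eta G-(b-s'b')\cdot\Psi\big].$$
Both $|b'-sb|$ and $|b-s'b'|$ are at most $\kappa\eta/2$. Hence both functions in square brackets are convex and $\kappa\eta L_0$-Lipschitz.

With $r=2\eta D/a+\kappa\eta L_0$, Theorem 2 shows that we may take
$$\mu^-=s_0^d\,(T_{V^-})_\#q_r^-,\qquad\mu^+=s_0^{-d}\,(T_{V^+})_\#q_r^+.$$
Their masses are $1+O(\eta)$ by (A1). Restricting (1) to a closed subset amounts to setting all the potentials to $+\infty$ outside it, which changes no constant.

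*Remark 4.* If $W=\phi-\psi$, use (4) to compare both $P_V$ and $P_{V+\varepsilon W}$ with $P_{V+\varepsilon\phi}$.

Conversely, let $V$ be $0$ on a grid $0=x_0<\dots<x_l=1$ and $+\infty$ elsewhere. Let $\sigma_i$ be the slope of $W$ between $x_{i-1}$ and $x_i$. For small $\varepsilon$, adding $\varepsilon W$ moves the boundary between their cells by $\varepsilon\sigma_i$. Therefore
$$|\sigma_1|+\sum_{i<l}|\sigma_{i+1}-\sigma_i|+|\sigma_l|\le2C.$$
Every piecewise linear interpolant of $W$ is thus a difference of convex $2C$-Lipschitz functions. The Arzelà–Ascoli theorem concludes. ∎

### A.4 Proof of Theorem 5

**Step 1: finite problems and regular targets.** Choose increasing finite sets $\Omega_N\subset\Omega$ such that the graph of $\Phi$ over their union is dense in $\Gamma$. A superscript $N$ means that $x$ is restricted to $\Omega_N$. Then $u^N\uparrow u$ locally uniformly. Since limit points of maximizers are maximizers over $\Gamma$, we have the following fact.

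> $(\ast)$ If $\lambda^N\to\lambda\in\Lambda$, the point $y$ is not tied at $\lambda$, and $x^N$ is a minimizer over $\Omega_N$ at $(y,\lambda^N)$, then $(x^N,\Phi(x^N))\to(T_\lambda y,\Phi(T_\lambda y))$.

In particular, $P^N_{\lambda^N}\to P_\lambda$ weakly, the means and covariances of $\Phi$ converge, and $m^N\to m$ locally uniformly on $\Lambda$.

Put $F_-^N(\lambda)=\sum_{i=3}^nu^N(Z_i,\lambda)$. Call $t=m(\lambda^*)$ *regular* if the following conditions hold.

- **(R1)** The map $m$ is differentiable at $\lambda^*$, and $H=Dm(\lambda^*)$ is invertible.
- **(R2)** The matrix $\operatorname{Cov}_{P_{\lambda^*}}(\Phi)$ is invertible.
- **(R3)** Almost surely, for all $n$ and $N$, the dual problem (2) and its version over $\Omega_N$ each have at most one solution. Also, for all $x,x'\in\Omega_N$, at most one $\lambda$ satisfies $nt-\Phi(x)-\Phi(x')\in\partial F^N_-(\lambda)$.

**Lemma 9.** *Almost every $t\in\mathcal T$ is regular. For a given model $f$, the map $\lambda\mapsto P_\lambda f$ is differentiable at $\lambda^*$ for almost every $t\in\mathcal T$.*

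*Proof.* By Corollary 3, the maps $m$ and $\lambda\mapsto P_\lambda f$ are locally Lipschitz. Fact (B1) gives (R1) and the second assertion.

A convex function has at most one subgradient at almost every point. Applying this to the conjugates of the empirical dual functions, and then using Fubini's theorem, gives (R3).

For (R2), let $E_\lambda$ be the affine hull of the support of $\Phi_\#P_\lambda$. By compactness, there is $\delta_\lambda>0$ such that every proper affine subspace of $E_\lambda$ has $\Phi_\#P_\lambda$-mass at most $1-\delta_\lambda$. If $\mathrm{TV}(P_\lambda,P_{\lambda'})<\delta_\lambda$, then $E_\lambda\cap E_{\lambda'}$ has larger mass, so $E_\lambda\subset E_{\lambda'}$.

Hence $\lambda\mapsto E_\lambda$ is locally constant on each set $\{\lambda:\dim E_\lambda=j\}$, and it takes only countably many values. Since $m(\lambda)\in E_\lambda$, the targets violating (R2) lie in countably many proper affine subspaces. ∎

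Fix a regular $t$. The matrix $H$ is an invertible Hessian of the convex function $F$, so it is symmetric and positive definite. By (R2), $t$ is interior to $\operatorname{conv}\Phi(\Omega_N)$ for large $N$, so the dual solutions exist.

By (R1), (R2), $(\ast)$ and Corollary 3, there is an open ball $B=B(\lambda^*,r_0)$, with $\bar B(\lambda^*,3r_0)\subset\Lambda$, such that for $|\lambda-\lambda^*|\le2r_0$ and $N\ge N(n)$,
$$|m^N(\lambda)-m(\lambda)|\le\tfrac1n,\qquad|m(\lambda)-t|\ge c|\lambda-\lambda^*|,\qquad\operatorname{Cov}_{P^N_\lambda}(\Phi)\succeq cI.\tag{6}$$
From now on, $n\ge n_0$ is large and $N\ge N(n)$. The constants $c,C,n_0$ do not depend on $n$, on $N$ or on the model.

**Step 2: oscillation of the maps.** Let $O_{\lambda,\eta}(y)$ be the diameter of the set of pairs $(x,\Phi(x))$ such that $x$ is a minimizer at $(y,\lambda')$ for some $|\lambda'-\lambda|\le\eta$. It is at most $D+2M$.

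**Lemma 10.** *For $|\lambda-\lambda^*|\le2r_0$ and $0<\eta\le c$, we have $\int O_{\lambda,\eta}\,dQ\le C\eta$, both over $\Omega$ and over $\Omega_N$.*

*Proof.* Put $z=(y,\lambda)$ and $\ell=2\eta\sqrt{d+k}$, and let
$$\Xi=\sum_{j=1}^{d+k}\big[v(z+\ell e_j)+v(z-\ell e_j)-2v(z)\big].$$
Subtract from $v$ a supporting affine function at $z$. The result lies in $[0,\Xi]$ on the convex hull of the points $z\pm\ell e_j$, which contains $\bar B(z,2\eta)$. Its subgradients on $\bar B(z,\eta)$ therefore have norm at most $\Xi/\eta$. Hence $O_{\lambda,\eta}(y)\le2\Xi/\eta$.

The second differences in the $\lambda$-directions integrate to $O(\ell^2)$, because $\nabla F=m$ is Lipschitz by Corollary 3. In a $y$-direction, the integral equals
$$\int\big[v(y+\ell e_j,\lambda)-v(y,\lambda)\big]\big[q(y)-q(y+\ell e_j)\big]\,dy.$$
This is $O(\ell^2)$ by (A1), since $v$ is Lipschitz in $y$ with constant $\max_\Omega|x|$. ∎

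**Step 3: leaving two points out.** In this step we work over $\Omega_N$. Define
$$\mathcal L=\{\lambda\in\mathbb R^k:\partial F^N_-(\lambda)\cap\bar B(nt,2M)\ne\emptyset\},\qquad R=\sup_{\lambda\in\mathcal L}|\lambda-\lambda^*|.$$
The set $\mathcal L$ depends only on $Z_3,\dots,Z_n$. By (5), it contains the dual solution $\hat\lambda^N$, whatever $Z_1$ and $Z_2$ are.

**Lemma 11.** *For $0<\rho\le r_0$, we have $\mathbb P(R\ge\rho)\le Ce^{-cn\rho^2}$. Moreover,*
$$\mathbb E\big[\operatorname{diam}(\mathcal L)\,\mathbf 1\{R<r_0\}\big]\le C/n.$$

*Proof.* Put $S(\lambda)=\sum_{i\ge3}\Phi(T^N_\lambda Z_i)\in\partial F_-^N(\lambda)$.

*Tail bound.* Let $n^{-1/2}\le\epsilon\le c$, and consider the $2k$ points $\lambda'=\lambda^*\pm\epsilon H^{-1}e_j$. They satisfy $m(\lambda')=t\pm\epsilon e_j+o(\epsilon)$. By (6) and Hoeffding's inequality, with probability at least $1-Ce^{-cn\epsilon^2}$,
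$$\Big|\frac{S(\lambda')-z}{n\epsilon}\mp e_j\Big|\le\frac1{2\sqrt k}$$
for all these points and all $z\in\bar B(nt,2M)$.

Let $\lambda\in\mathcal L$, with subgradient $z$ in this ball. Choose the sign and the index so that $\pm e_j\cdot(\lambda-\lambda^*)\ge|\lambda-\lambda^*|/\sqrt k$. Monotonicity gives $(S(\lambda')-z)\cdot(\lambda'-\lambda)\ge0$, and so
$$\frac{|\lambda-\lambda^*|}{2\sqrt k}\le\frac{S(\lambda')-z}{n\epsilon}\cdot(\lambda-\lambda^*)\le\frac{S(\lambda')-z}{n\epsilon}\cdot(\lambda'-\lambda^*)\le C\epsilon.$$
This proves the tail bound after adjusting the constants.

*Diameter.* The ball $\bar B(nt,2M)$ is interior to $(n-2)\operatorname{conv}\Phi(\Omega_N)$, the domain of the conjugate $(F^N_-)^*$. On this ball, $\partial(F^N_-)^*$ is upper semicontinuous with nonempty compact convex values. The image $\mathcal L$ of the ball is therefore connected. Tile $\mathbb R^k$ by closed cubes of side $1/n$. Then $\operatorname{diam}\mathcal L$ is at most $\sqrt k/n$ times the number of cubes that $\mathcal L$ meets.

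Fix a cube that meets $B$, with center $\lambda'$. Split $\{3,\dots,n\}$ into three groups $I_1,I_2,I_3$ of size at least $n/4$, and put
$$X_a=\sum_{i\in I_a}O_{\lambda',\sqrt k/n}(Z_i),\qquad Y_b=n^{-1/2}\Big|\sum_{i\in I_b}\big(\Phi(T^N_{\lambda'}Z_i)-m^N(\lambda')\big)\Big|.$$
Each $X_a$ is a sum of bounded, nonnegative, independent variables, and its mean is bounded by Lemma 10. So each moment of $X_a$ is bounded uniformly in $n$ and $N$. The same holds for $Y_b$ by Hoeffding's inequality.

Suppose that $\mathcal L$ meets the cube. Take $a$ and $b$ that maximize $X_a$ and $Y_b$. By (5), and then by (6),
$$|S(\lambda')-nt|\le2M+3X_a,\qquad1+\sqrt n|\lambda'-\lambda^*|\le C(1+X_a+Y_b).\tag{7}$$

For each fixed pair $(a,b)$, there is a group different from both $I_a$ and $I_b$. Condition on the observations outside that group, which fixes $X_a$ and $Y_b$. By (6) and (B2), the first event in (7) has conditional probability at most $C(1+X_a)^kn^{-k/2}$. A union bound over $(a,b)$ and the second event in (7) give
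$$\mathbb P(\mathcal L\text{ meets the cube})\le\frac{Cn^{-k/2}\sum_{a,b}\mathbb E(1+X_a+Y_b)^{2k+1}}{(1+\sqrt n|\lambda'-\lambda^*|)^{k+1}}\le\frac{Cn^{-k/2}}{(1+\sqrt n|\lambda'-\lambda^*|)^{k+1}}.$$
The sum of the right side over a grid of mesh $1/n$ is bounded. So $\mathcal L$ meets a bounded number of these cubes on average. ∎

**Step 4: a variance bound for arbitrary functions.** Define
$$\Delta_n(h)=\frac{\mathbf 1\{\hat\lambda\in B\}}{\sqrt n}\sum_{i=1}^n\big[h(T_{\hat\lambda}Z_i)-P_{\hat\lambda}h\big].$$

**Lemma 12.** *For every Borel $h$ with $|h|\le1$,*
$$\mathbb E\Delta_n(h)^2\le C\big(P_{\lambda^*}|h|+n^{-1/4}\big).$$

*Proof.* *The finite problem.* Over $\Omega_N$, the empirical projection is a linear program. Its variables are probability measures $\pi_1,\dots,\pi_n$ on $\Omega_N$. It minimizes $\sum_i\int\frac12|x-Z_i|^2d\pi_i$ subject to $\sum_i\pi_i\Phi=nt$.

Choose an optimal vertex uniformly at random, which preserves exchangeability. There are $n+k$ equality constraints, so at most $k$ of the $\pi_i$ are not Dirac masses. By complementary slackness, each $\pi_i$ is supported on the minimizers at $(Z_i,\hat\lambda^N)$.

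Set $\xi_i=h(x)-P^N_{\hat\lambda^N}h$ if $\hat\lambda^N\in B$ and $\pi_i=\delta_x$, and set $\xi_i=0$ otherwise. Write $\epsilon_h=P^N_{\lambda^*}|h|+n^{-1/4}$.

*The law of two projected points.* Condition on $Z_3,\dots,Z_n$, and suppose that $R<n^{-1/4}$. By Lemma 11, this fails with probability at most $Ce^{-c\sqrt n}$. For $x,x'\in\Omega_N$, let $\lambda(x,x')\in\mathcal L$ be the solution of
$$nt-\Phi(x)-\Phi(x')\in\partial F^N_-(\lambda).$$
It exists because the left side is interior to the domain of $(F^N_-)^*$, and it is unique by (R3). It does not depend on $Z_1$ or $Z_2$, so almost surely neither point is tied at it.

If $(\pi_1,\pi_2)=(\delta_x,\delta_{x'})$, then complementary slackness and (5) give $\hat\lambda^N=\lambda(x,x')$. Hence $T^N_{\lambda(x,x')}$ sends $Z_1$ to $x$ and $Z_2$ to $x'$. Conversely, if this map sends $Z_1$ to $x$ and $Z_2$ to $x'$, then $\lambda(x,x')$ satisfies the dual optimality condition, and so $(\pi_1,\pi_2)=(\delta_x,\delta_{x'})$. The conditional probability of this event is therefore exactly
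$$U(x,x')=P^N_{\lambda(x,x')}(\{x\})\;P^N_{\lambda(x,x')}(\{x'\}).$$

Pick $\tilde\lambda\in\mathcal L$, and put $\eta=\operatorname{diam}\mathcal L\le2n^{-1/4}$. With the brackets of Corollary 3 at $(\tilde\lambda,\eta)$,
$$\mu^-\otimes\mu^-\le U\le\mu^+\otimes\mu^+.\tag{8}$$

*Covariances.* Let $\bar h=h-P^N_{\tilde\lambda}h$. By Corollary 3, $\mu^+|\bar h|\le C\epsilon_h$. The measure $P^N_{\tilde\lambda}\otimes P^N_{\tilde\lambda}$ lies between the same bounds as $U$ in (8), and it integrates $\bar h\otimes\bar h$ to zero. Hence
$$\Big|\int\bar h\otimes\bar h\,dU\Big|\le(\mu^+|\bar h|)^2-(\mu^-|\bar h|)^2\le C\eta\,\epsilon_h.$$

When $(\pi_1,\pi_2)=(\delta_x,\delta_{x'})$, we have $\xi_1=\bar h(x)+O(\eta)$ and $\xi_2=\bar h(x')+O(\eta)$. When $\pi_1$ or $\pi_2$ is not a Dirac mass, $\xi_1\xi_2=0$. Using (8) again, the conditional expectation of $\xi_1\xi_2$ is at most $C\eta\epsilon_h$ in absolute value. Lemma 11 now gives
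$$|\mathbb E\xi_1\xi_2|\le C\epsilon_h/n.$$

By exchangeability, $\pi_2$ fails to be a Dirac mass with probability at most $k/n$. Together with (8), this gives $\mathbb E\xi_1^2\le2\mathbb E|\xi_1|\le C\epsilon_h$. Consequently,
$$\mathbb E\Big(\sum_i\xi_i\Big)^2\le Cn\,\epsilon_h.\tag{9}$$

*Passing to the limit.* Let $h$ be continuous, fix $n$, and let $N\to\infty$. The convex dual objectives converge, and their limit has a unique minimizer. So $\hat\lambda^N\to\hat\lambda$ almost surely. On $\{\hat\lambda\in B\}$, at most $k$ points are tied at $\hat\lambda$, and for each $N$ at most $k$ of the $\pi_i$ are not Dirac masses. On this event, $(\ast)$ gives
$$\limsup_N\Big|\sum_i\xi_i-\sqrt n\,\Delta_n(h)\Big|\le6k.$$
Fatou's lemma and (9) prove the claim for continuous $h$.

For Borel $h$, approximate it in $L^1(\nu)$ by continuous functions bounded by one, where
$$\nu=P_{\lambda^*}+\mathbb E\big[\mathbf 1\{\hat\lambda\in B\}\big(P_{\hat\lambda}+(T_{\hat\lambda})_\#Q_n\big)\big].$$
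For fixed $n$, both sides of the claimed inequality converge. ∎

**Step 5: proof of (a).** Since $\hat\lambda^N\in\mathcal L$ and $\hat\lambda^N\to\hat\lambda$, Lemma 11 gives $\mathbb P(|\hat\lambda-\lambda^*|>\rho)\le Ce^{-cn\rho^2}$ for $\rho\le r_0$. On $\{\hat\lambda\in B\}$,
$$\sqrt n(\hat\theta_n-\theta)=\Delta_n(f)+\sqrt n\,(P_{\hat\lambda}f-P_{\lambda^*}f).\tag{10}$$
The first term has bounded second moment by Lemma 12. So does the second, by Corollary 3 and the tail bound. The event $\{\hat\lambda\notin B\}$ has exponentially small probability. The values $n<n_0$ are absorbed into $C$.

**Step 6: proof of (b).** Assume $|f|\le1$. We expand the two terms in (10).

*The multiplier.* The vector $\sqrt n(\hat\lambda-\lambda^*)$ minimizes the convex process
$$\mathbb M_n(z)=\sum_i\big[u(Z_i,\lambda^*+z/\sqrt n)-u(Z_i,\lambda^*)\big]-\sqrt n\,z\cdot t.$$
For fixed $z$, the mean of $\mathbb M_n(z)-z\cdot\mathbb G_n(\Phi\circ T_{\lambda^*})$ tends to $\frac12z^\top Hz$ by (R1). Its variance is at most $|z|^2\int O^2_{\lambda^*,|z|/\sqrt n}\,dQ$, which tends to zero by Lemma 10. By (B3),
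$$\sqrt n(\hat\lambda-\lambda^*)=-H^{-1}\mathbb G_n(\Phi\circ T_{\lambda^*})+o_{\mathbb P}(1).$$
The second term in (10) is therefore $-\mathbb G_n(\beta\cdot\Phi\circ T_{\lambda^*})+o_{\mathbb P}(1)$.

*Lipschitz models.* Let $f_0$ be Lipschitz, and fix $A,\delta>0$. Cover $\bar B(\lambda^*,A/\sqrt n)$ by balls of radius $\delta/\sqrt n$, whose number does not depend on $n$. At each center $\lambda'$, the variance of $\mathbb G_n(f_0\circ T_{\lambda'}-f_0\circ T_{\lambda^*})$ tends to zero by Lemma 10.

Within the ball centered at $\lambda'$, the quantity $\mathbb G_n(f_0\circ T_\lambda)$ varies by at most
$$\operatorname{Lip}(f_0)\big(2\sqrt n\,QO+\mathbb G_nO\big),\qquad O=O_{\lambda',\delta/\sqrt n}.$$
By Lemma 10, this is at most $C\operatorname{Lip}(f_0)\delta+o_{\mathbb P}(1)$. Letting $\delta\to0$ and then $A\to\infty$ gives
$$\Delta_n(f_0)=\mathbb G_n(f_0\circ T_{\lambda^*})+o_{\mathbb P}(1).$$

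*Arbitrary models.* Given $\delta>0$, choose a Lipschitz $f_0$ with $|f_0|\le1$ and $P_{\lambda^*}|f-f_0|\le\delta$. Lemma 12, applied to $(f-f_0)/2$, gives
$$\mathbb E\Delta_n(f-f_0)^2\le C(\delta+n^{-1/4}).$$
Also, $\mathbb G_n((f-f_0)\circ T_{\lambda^*})$ has variance at most $2\delta$. Since $\delta$ is arbitrary,
$$\Delta_n(f)=\mathbb G_n(f\circ T_{\lambda^*})+o_{\mathbb P}(1).$$
Substituting into (10) proves the expansion, and the classical central limit theorem gives the limit. The last sentence of the theorem is part of Lemma 9. ∎

### A.5 Proof of Theorem 6

**(a)** View $\zeta$ as a function of $x_3\in[-3,3]$. The integrals $\int e^{\mathrm i\omega_js}\,\overline{\zeta(s)}\,ds$ converge to $\operatorname{Leb}\{\zeta\ne0\}$ by dominated convergence. They converge to $0$ by the Riemann–Lebesgue lemma. So $\zeta=0$ almost everywhere.

Let $\lambda=|\lambda|e^{\mathrm i\vartheta}$ with $0<|\lambda|\le2$. Problem (1) separates by coordinates, and the third coordinate $x_3$ of any minimizer maximizes
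$$s\mapsto\varepsilon|\lambda|\sum_lc_l\cos(\omega_ls-\vartheta)-\tfrac12(s-y_3)^2\tag{11}$$
over $[-3,3]$. Comparison with $s=y_3$ gives $|x_3|\le\frac32$.

For large $j$, let $s_-\le x_3\le s_+$ be consecutive maximizers of $\cos(\omega_js-\vartheta)$. They lie in $[-3,3]$, and $s_+-s_-=2\pi/\omega_j$. Consider the sum of the quadratic term and the terms $l<j$ in (11). Its second derivative is bounded in absolute value by $b_j=1+2\varepsilon\sum_{l<j}l!$. Its value at one of the points $s_\pm$ is therefore at least its value at $x_3$ minus $b_j\pi^2/(2\omega_j^2)$.

The terms $l>j$ oscillate by at most $4\varepsilon\sum_{l>j}c_l$. Maximality of $x_3$ gives
$$\varepsilon|\lambda|\big(1-\cos(\omega_jx_3-\vartheta)\big)\le\frac{\pi^2b_j}{2\,j!}+\frac{4\varepsilon}{c_j}\sum_{l>j}c_l\longrightarrow0.$$
Thus $\zeta(x)=e^{\mathrm i\vartheta}$.

**(b)** For $|\lambda|\le2$ and $y=(y',y_3)\in\operatorname{supp}Q$,
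$$u(y,\lambda)=\lambda\cdot y'+\tfrac12|\lambda|^2+u_3(y_3,\lambda),\qquad u_3(y_3,\lambda)=\max_{|s|\le3}\big\{\lambda\cdot w(s)-\tfrac12(s-y_3)^2\big\}.$$
The function $u_3$ is convex and $\frac18$-Lipschitz in $\lambda\in\mathbb R^2$. Let $p(z)$ minimize $\frac12|\lambda-z|^2+\int u_3\,dQ$ over $\lambda$, and define $p_n(z)$ in the same way with $Q_n$. Both are within $\frac18$ of $z$.

Let $|t|<1$, and let $\bar Z'$ be the sample mean of the first two coordinates. The points $p(t)$ and $p_n(t-\bar Z')$ have norm less than $2$. By convexity, they are the population multiplier and the unique empirical multiplier $\hat\lambda$, respectively.

For a unit vector $e$, let $\mathcal R_e=\{\rho e:\rho>0\}$. Corollary 3 with $k=1$ and $g=e\cdot\Phi$ shows that $\rho\mapsto P_{\rho e}$ is locally Lipschitz in total variation. So $m(\mathcal R_e)$ is a locally Lipschitz curve, and it is null in $\mathbb R^2$.

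The rays $\mathcal R_e$ are disjoint. Hence, for all but countably many directions $e$,
$$\mathbb E\operatorname{Leb}\{|z|\le2:p_n(z)\in\mathcal R_e\}=0\quad\text{for every }n.\tag{12}$$
Since $t=m(p(t))$, it follows that for almost every $t$ the multiplier $p(t)$ is nonzero and its direction $e$ satisfies (12).

Fix such a $t$, and let $f=\mathbf 1\{\zeta=e\}$. By (a), $\theta(f,t)=1$. The variable $\bar Z'$ has a density and is independent of $p_n$, so (12) gives $\hat\lambda\notin\mathcal R_e$ almost surely. If $\hat\lambda\ne0$, then (a) shows that $f$ vanishes at every projected point. If $\hat\lambda=0$, no point moves, and $f(Z_i)=0$ almost surely. Hence $\hat\theta_n=0$ almost surely.

Finally, let $Q^h$ be the translate of $Q$ by a small vector $(h,0)$. Its multiplier at $t$ is $p(t-h)$, and (a) still applies because it only involves the third coordinate. For almost every small $h$ we have $t-h\notin m(\mathcal R_e)$, so the response under $Q^h$ is $0$. Every estimator $\tilde\theta$ satisfies
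$$\mathbb E_Q|\tilde\theta-1|+\mathbb E_{Q^h}|\tilde\theta|\ge1-\mathrm{TV}\big(Q^{\otimes n},(Q^h)^{\otimes n}\big),$$
and the right side tends to $1$ as $h\to0$. ∎

## Appendix B. Standard results

**(B1) Rademacher's theorem and the area formula.** A locally Lipschitz function on an open subset of $\mathbb R^k$ is differentiable almost everywhere. If it takes values in $\mathbb R^k$, it maps null sets to null sets, and the image of the set where its derivative is singular is null.

**(B2) Small-ball bound.** Let $S$ be a sum of $l$ i.i.d. vectors in $\mathbb R^k$, bounded by $M$ and with covariance at least $cI$. Then, for all $z$ and all $\rho\ge0$,
$$\mathbb P(|S-z|\le\rho)\le C(k,M,c)\,(1+\rho)^k\,l^{-k/2}.$$
Indeed, the inequality of Esseen (1966) bounds the probability of any unit ball by $C(k,\delta)\int_{|\xi|\le\delta}|\mathbb Ee^{\mathrm i\xi\cdot S}|\,d\xi$, for every $\delta>0$. For small $\delta=\delta(M,c)$, Taylor's formula bounds the integrand by $e^{-cl|\xi|^2/4}$. A ball of radius $\rho$ is covered by $C(1+\rho)^k$ unit balls.

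**(B3) Minimizers of convex processes** (Hjort and Pollard, 1993). Let $\mathbb M_n$ be random convex functions on $\mathbb R^k$. Suppose that, for every fixed $z$,
$$\mathbb M_n(z)=z\cdot U_n+\tfrac12z^\top Hz+o_{\mathbb P}(1),$$
where $H$ is symmetric positive definite and $U_n$ is bounded in probability. Then the minimizers of $\mathbb M_n$ equal $-H^{-1}U_n+o_{\mathbb P}(1)$.
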